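# Nearly Tight Minimax Rates for Tag Ranking With the Pairwise Logistic Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*— A tag ranker gives a score to each of $m$ tags, and is often trained with the logistic loss on pairs of assigned and unassigned tags. For linear rankers of rank $r$ on $d$ features and $n$ images, Feng, Feng and Jin proved a generalization bound of order $\sqrt{r(d+m)/n}$, multiplied by a factor that grows linearly with the norm bound. We determine how far the resulting learning guarantee can be improved. Suppose that the loss is averaged over pairs, annotations are unrestricted, $n\ge d$, and the norm bound exceeds an explicit polynomial threshold. Then the minimax excess risk is $\min\{(d/n)^{2/3},\,dm/n\}$, up to logarithmic factors. The lower bound applies to every learner that outputs scores, even if it only competes with rank-one matrices. The upper bound holds against matrices of any rank, and uses a learner that we do not claim to be efficient. Thus ranking does not share the $d/n$ rate of binary logistic classification, and in this worst case a rank constraint saves only logarithmic factors.**

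***Index Terms*— Tag ranking, pairwise logistic loss, minimax lower bound, improper learning, low-rank.**

## I. Introduction

Annotated images are expensive, so an annotation method should learn from as few of them as possible. Feng, Feng and Jin [1] approach this problem by ranking tags. They collect the linear scoring functions of $m$ tags in a $d\times m$ matrix, restrict its rank to $r$ and its spectral norm to $s$, and fit a trace norm relaxation with the pairwise logistic loss. For the rank-constrained problem, their Theorem 1 bounds the gap between training loss and expected loss by roughly
$$R\sqrt{r(d+m)/n}.$$
Here $R$ bounds the loss, and $R\ge sr$ in the logistic case.

There is reason to expect a much better guarantee. In binary logistic regression, a learner that may output a nonlinear predictor has excess risk of order $d/n$, with only logarithmic dependence on the norm [2], [3]. The ranking loss is an average of binary logistic losses, so one might hope for the same rate.

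We show that this hope is false, and identify the correct rate. Let features lie in the unit ball, allow arbitrary annotations, and assume $n\ge d$. Put
$$h_*=\min\{m,(n/d)^{1/3}\}.$$
If $s\ge Ch_*\sqrt{dm}\,\ln^2(en)$, the best possible worst-case excess risk for the averaged loss is
$$\frac{dh_*}{n}=\min\Big\{\Big(\frac dn\Big)^{2/3},\ \frac{dm}{n}\Big\},$$
up to a power of $\ln(smn)$. This holds for every rank $r\ge1$, and also for the trace norm relaxation.

The exponent $2/3$ comes from the fact that score differences add up. Arrange the tags in a chain of $h$ groups. Separating neighboring groups saves a loss of order $1/h^2$, but it puts the ends of the chain a distance of order $h$ apart. A reversed annotation then costs order $h$, and reversals of frequency $d/n$ cannot be reliably detected. The two effects balance at $h^3=n/d$. Most of our work goes into proving that no distribution is substantially worse than this chain.

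Section II discusses earlier results. Section III proves the two bounds, Section IV draws their consequences, and Section V lists what remains open.

## II. Related Work

### A. Tag Ranking

Pairwise logistic losses for label ranking go back at least to Dekel, Manning and Singer [4]. Besides [1], generalization bounds have been proved for pairwise multi-label losses [5], [6], and for trace norm regularization with label-wise losses [7]. These bounds decay as $n^{-1/2}$ and grow polynomially with the norm.

A separate line of work shows that convex pairwise surrogates are inconsistent for the number of misordered pairs [8], [9]. That is a question about infinite samples. Like [1], we study the surrogate risk at finite sample size.

### B. Fast Rates for Logistic Losses

Hazan, Koren and Levy [10] studied *proper* binary logistic regression, in which the output must be a linear predictor of norm at most $s$. In dimension at least two, and for $n$ at most exponential in $s$, they proved a lower bound of order $\sqrt{s/n}$. In dimension one they found the exponent $2/3$.

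Both obstacles disappear for improper learners, as shown by Kakade and Ng [2] and by Foster et al. [3]. The latter work rests on the mixability [11] of the binary and softmax logistic losses, and is the closest to ours. In contrast with [10], our lower bound applies to improper learners. We know of no earlier bound of this kind for the ranking loss, nor of an upper bound faster than $n^{-1/2}$ with only logarithmic dependence on the norm and on $m$.

Our upper bound uses three known ideas: the central condition with slack of van Erven et al. [12], minimax duality for regret [13], and online-to-batch conversion [14]. The new ingredient is a stability estimate for optimal scores, which yields a version of the central condition that can be applied to each pair of tags separately.

## III. Minimax Analysis of Tag Ranking

We first fix the setting and prove the lower bound. We then establish the stability estimate and derive the upper bound from it.

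### A. The Framework

An image is a vector $x\in\mathbb R^d$ with $\|x\|\le1$. Its annotation is a set $y\subseteq[m]$, where $m\ge2$. For a vector $f\in\mathbb R^m$ we write $f_{jk}=f_j-f_k$. Let $\ell(z)=\ln(1+e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$. The loss is
$$L(f,y)=\frac1{m^2}\sum_{j\in y,\ k\notin y}\ell(f_{jk}).\tag{1}$$
This is the per-image logistic loss of [1] divided by $2m^2$. The proof in [1] treats the per-image loss as bounded by $R$, so we read that theorem as a statement about the averaged loss.

A matrix $W=[w_1,\dots,w_m]$ gives the scores $W^\top x$. Define
$$\Omega(r,s)=\{W:\operatorname{rank}W\le r,\ \|W\|_2\le s\},\qquad \mathcal B(s)=\{W:\max_j\|w_j\|\le s\}.$$
The first set is the domain used in [1], and it is contained in the second.

A learner receives $n$ independent examples from a distribution $\mathcal P$. It may use randomness and may return any measurable function $\hat f:\mathbb R^d\to\mathbb R^m$. The minimax excess risk for a class $\mathcal W$ is
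$$\mathcal E_n(\mathcal W)=\inf_{\text{learner}}\ \sup_{\mathcal P}\Big(\mathbb E\,L(\hat f(x),y)-\inf_{W\in\mathcal W}\mathbb E\,L(W^\top x,y)\Big).$$
It is nondecreasing in $\mathcal W$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### B. Lower Bound

**Theorem 1:** Let $h$ be an integer with $2\le h\le\min\{m,2(n/d)^{1/3}\}$. If $s\ge Ch\sqrt{dm}\,\ln^2(en)$, then
$$\mathcal E_n(\Omega(1,s))\ge c\,\frac{dh}{n}.$$

*Proof:* We analyze a single image and then hide rare reversals among $d$ images.

*1) Step 1: One image.* Choose disjoint groups $G_1,\dots,G_h$ of $q=\lfloor m/h\rfloor$ tags each. Call these tags active. The remaining tags are never assigned.

For $\xi\in[0,1]$, generate an annotation as follows. Draw $t$ uniformly from $[h-1]$. Output $G_1\cup\dots\cup G_t$ with probability $1-\xi$. Otherwise output the *reversed* annotation $G_{t+1}\cup\dots\cup G_h$. Reversed annotations are recognizable, since they omit $G_1$.

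Let $\mathcal R_\xi(f)$ be the expected loss on pairs of active tags. This function is convex and invariant under permutations within groups. To bound it from below, we may therefore assume that $f$ has a constant value $u_i$ on $G_i$. Since $\ell(-z)=\ell(z)+z$,
$$\mathcal R_\xi(f)=\tau\sum_{i<i'}(i'-i)\big[\ell(u_i-u_{i'})+\xi(u_i-u_{i'})\big],\qquad \tau=\frac{q^2}{m^2(h-1)}.$$
Put $z_t=u_t-u_{t+1}$ and $\alpha=8/h^3$, and define
$$\Lambda_t=\sum_{i\le t<i'}(i'-i)=\frac{ht(h-t)}2\le\frac1\alpha,\qquad \Lambda=\sum_t\Lambda_t=\frac{h^2(h^2-1)}{12}.$$
Because $q\ge m/(2h)$, we have $\tau\Lambda\ge h/48$.

Keep all linear terms, but only the logistic terms of adjacent groups. For $0<\xi\le\alpha$ this gives
$$\mathcal R_\xi(f)\ge\tau\sum_t\Lambda_t\big[\alpha\ell(z_t)+\xi z_t\big]\ge\tau\Lambda\,\xi\ln(\alpha/\xi).\tag{2}$$
For the last inequality, note that the bracket equals $(\alpha-\xi)\ell(z_t)+\xi\ell(-z_t)$. This is at least $\alpha$ times the binary entropy of $\xi/\alpha$.

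Now let $v_j=-i$ for $j\in G_i$. For $\theta\ge1$,
$$\sum_{i<i'}(i'-i)\,\ell(\theta(i'-i))\le(h-1)\sum_{k\ge1}ke^{-k\theta}\le2.6(h-1)e^{-\theta}\le4\Lambda\alpha e^{-\theta}.$$
Hence
$$\mathcal R_\xi(\theta v)\le\tau\Lambda\,(4\alpha e^{-\theta}+\xi\theta).\tag{3}$$

*2) Step 2: Hidden reversals.* Set
$$\eta=\frac d{3n},\qquad \pi=e^{-20},\qquad \theta=\ln(\alpha/\eta).$$
The assumption on $h$ gives $\theta\ge\ln3>1$.

Mark each index $p\in[d]$ independently with probability $\pi$. Let $x$ be uniform on the basis vectors $e_1,\dots,e_d$. Annotate $e_p$ with $\xi=\eta$ if $p$ is marked, and with $\xi=0$ otherwise.

Let $\hat\pi_p$ be the posterior probability that $p$ is marked, given the sample. Since $\mathcal R_\xi$ is affine in $\xi$, (2) shows that the posterior expected loss of any learner at $e_p$ is at least
$$\tau\Lambda\eta\,\hat\pi_p\big(\theta+\ln(1/\hat\pi_p)\big).$$
Let $N_p$ be the event that the sample contains no reversed annotation of $e_p$. On this event $\hat\pi_p\le\pi$. Moreover,
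$$\mathbb E\hat\pi_p=\pi,\qquad \mathbb E[\hat\pi_p\mathbf 1_{N_p}]=\pi(1-\eta/d)^n\ge\pi/2.$$
The learner's risk, averaged over the marks, is therefore at least $\tau\Lambda\eta\pi(\theta+10)$.

For the comparison matrix, extend $v$ to inactive tags by $v_j=-h-\ln(48/(\pi\eta))$. Let row $p$ of $W$ be $\theta v^\top$ if $p$ is marked, and $(\theta+20)v^\top$ otherwise. This matrix has rank one and spectral norm at most $Ch\sqrt{dm}\ln^2(en)$.

By (3), its average risk on active pairs is at most $\tau\Lambda\eta\pi(\theta+8)$. Pairs containing an inactive tag add at most $\pi\eta/48$. The average excess risk is thus at least
$$2\tau\Lambda\eta\pi-\frac{\pi\eta}{48}\ge\frac{\pi\eta h}{48}.$$
Some choice of marks attains at least this value. ∎

A rank-one matrix with entries $\pm1$ has spectral norm $\sqrt{dm}$. The condition on $s$ therefore asks only that scores of size about $h$ be allowed.

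### C. Stability of Optimal Scores

In this subsection and the next, fix an integer $b\in[1,m]$ and put
$$h=m/b,\qquad \lambda=\lceil10\ln(mn)\rceil,\qquad D=6\lambda h,\qquad \zeta=b(b-1)+1/n.$$
We write $A\lesssim B$ when $A\le C\lambda^CB$.

Fix also a distribution of the annotation $y$, and let
$$a_{jk}=\Pr(j\in y,\ k\notin y),\qquad \rho_{jk}=a_{jk}+a_{kj}\le1.$$
These numbers satisfy $a_{jk}\le a_{jl}+a_{lk}$, so $\rho$ also satisfies the triangle inequality.

The following elementary lemma will be used twice.

**Lemma 1:** Let $i$ range over a finite ordered set. Suppose that $p_i,q_i\in[0,B]$ and $P_i,Q_i\ge0$ satisfy
$$\sum_{i'\le i}p_{i'}\le2(P_i+p_i),\qquad \sum_{i'\ge i}q_{i'}\le2(Q_i+q_i).$$
Then, for every $K\ge1$,
$$\sum_ip_iq_i\le K^{-2}\sum_iP_iQ_i+4(K+1)B^2.$$

*Proof:* The first term on the right covers all indices with $P_i\ge Kp_i$ and $Q_i\ge Kq_i$. If some index has $P_i<Kp_i$, let $i^*$ be the last one. Then $\sum_{i\le i^*}p_i\le2(K+1)B$, so all such indices together contribute at most $2(K+1)B^2$. Indices with $Q_i<Kq_i$ are treated symmetrically. ∎

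For a score vector $g$ and a number $t$ different from all its coordinates, define $\omega_j(t)=e^{-|g_j-t|}$ and
$$\Phi(t)=\sum_{g_j<t<g_k}a_{jk},\qquad F(t)=\sum_{g_k<t<g_j}a_{jk}\,\omega_j(t)\omega_k(t).$$
Thus $\Phi$ counts the misordered pairs that straddle $t$, while $F$ counts the correctly ordered ones with an exponential discount. Call $g$ *balanced* if $\Phi(t)\le6F(t)$ for every such $t$.

**Lemma 2:** Suppose that $a_{jk}/2\le a'_{jk}\le3a_{jk}/2$. Every minimizer $g$ of $\sum_{j,k}a'_{jk}\ell(g_{jk})$ over $[0,D]^m$ is balanced.

*Proof:* We may assume that there are scores on both sides of $t$. Lowering all scores above $t$ is then a feasible direction, so the derivative in this direction is nonnegative.

A correctly ordered pair straddling $t$ contributes $a'_{jk}\sigma(-g_{jk})\le\frac32a_{jk}\omega_j\omega_k$. A misordered pair straddling $t$ contributes $-a'_{jk}\sigma(-g_{jk})\le-\frac14a_{jk}$. Summing gives $\frac32F-\frac14\Phi\ge0$. ∎

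The next lemma is the main estimate. The loss of a badly misordered pair is almost linear, so its own curvature says little about how much that loss can change. At a balanced vector, the curvature of other pairs compensates.

**Lemma 3:** Let $f,g\in[0,D]^m$, with $g$ balanced. Define
$$\Delta_{jk}=\ell(g_{jk})-\ell(f_{jk}),\qquad J_{jk}=\big(\sigma(f_{jk})-\sigma(g_{jk})\big)(f_{jk}-g_{jk}),$$
and let $J=\sum_{j,k}a_{jk}J_{jk}$. Then
$$\sum_{j,k:\ \Delta_{jk}>0}a_{jk}\Delta_{jk}^2\lesssim h\,(J+\zeta).$$

*Proof:* Put $\delta=f-g$ and $H(z)=\min\{|z|,z^2\}$. The function $H$ increases with $|z|$ and satisfies $H(Kz)\le K^2H(z)$ for $K\ge1$. Also $z^2=\max\{1,|z|\}H(z)$.

Note that $J_{jk}=J_{kj}\ge0$. If the interval between $g_{jk}$ and $f_{jk}$ comes within distance $u$ of zero, then the bound $\sigma'(z)\ge e^{-|z|}/4$ gives
$$e^{-u}H(\delta_{jk})\le4e\,J_{jk}.\tag{4}$$

Choose a translate of $\mathbb Z$ that avoids the coordinates of $g$. Its points in $[0,D]$ will be called *levels*. At a level $t$, whose name we often suppress, define
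$$\nu=\sum_l\omega_l,\qquad \nu^-=\sum_{g_l<t}\omega_l,\qquad \gamma_j=\sum_l\omega_l\rho_{jl},$$
$$E_j=\sum_{l:\ |g_l-t|\le\lambda}\rho_{jl}J_{jl}+mDe^{-\lambda},\qquad E=\sum_jE_j.$$
Summing over levels gives
$$\sum_t\nu(t)\le4m,\qquad \sum_tE(t)\lesssim J+1/n.\tag{5}$$
The triangle inequality gives, for all $j$ and $l$,
$$F\le\nu\gamma_l,\qquad \nu\rho_{jl}\le\gamma_j+\gamma_l.\tag{6}$$

*1) Step 1: The displacement of a level.* Let $\mathbb E_t$ denote expectation over independent random tags, each equal to $l$ with probability $\omega_l(t)/\nu(t)$. Let $\mu(t)$ be a median of $\delta_l$ under this law, and put $H_l=H(\delta_l-\mu(t))$.

Since $\omega_j\omega_l\le e^{-|g_{jl}|}$, inequality (4) gives
$$\nu^2\,\mathbb E_t[\rho_{jl}H(\delta_{jl})]\le CE.$$
Here the terms with $|g_l-t|>\lambda$ are covered by the additive term in $E_j$, because $H(\delta_{jl})\le2D$.

Consider three tags $i,j,l$. At least two sides of their triangle have $\rho$-length at least $\rho_{jl}/2$. At least two sides have an absolute $\delta$-difference of at least $|\delta_{li}|/2$. Some side has both properties. Therefore
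$$\mathbb E_t[\rho_{jl}H(\delta_{li})]\le24\,\mathbb E_t[\rho_{jl}H(\delta_{jl})].$$
For fixed $l$, we have $|\delta_{li}|\ge|\delta_l-\mu(t)|$ with probability at least $1/2$ over $i$. Combining these facts with (6),
$$F\,\mathbb E_tH_l\le\sum_l\omega_l\gamma_lH_l=\nu^2\,\mathbb E_t[\rho_{jl}H_l]\le CE.\tag{7}$$

Under the law at $t+1$, the inequality $|\delta_l-\mu(t)|\ge|\mu(t+1)-\mu(t)|$ holds with probability at least $1/2$. That law is at most $e^2$ times the law at $t$. By (7) and balance,
$$\Phi(t)\,H\big(\mu(t+1)-\mu(t)\big)\le CE(t).\tag{8}$$

*2) Step 2: Tags that overtake a level.* For a tag with $g_j<t$, put $\beta_j(t)=\sum_{k:\,g_k>t}a_{jk}$. These numbers sum to $\Phi(t)$. Also put
$$X_j(t)=\begin{cases}H_j,&\text{if }\delta_j-\mu(t)\ge2\max\{0,\,t-g_j-1\},\\0,&\text{otherwise.}\end{cases}$$
Call a level *thin* if $b\ge2$ and $\nu^-<b$. We claim that at every level that is not thin,
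$$\sum_{j:\ g_j<t}\beta_jX_j\le ChE.\tag{9}$$
We may assume $F>0$, since otherwise $\Phi=0$. Then all $\gamma_j$ are positive by (6).

First we show that, for every $l$,
$$\omega_lX_j\le CJ_{jl}+4\omega_lH_l.$$
Suppose $X_j>0$. If $|\delta_l-\mu|\ge(\delta_j-\mu)/2$, the second term suffices. Otherwise $\delta_{jl}\ge(\delta_j-\mu)/2$, so $g_{jl}<t-g_l$ and $f_{jl}\ge t-g_l-1$. Then (4) applies with $u=|t-g_l|+1$, and the first term suffices.

Multiply by $\rho_{jl}$ and sum over $l$, using instead $\omega_lX_j\le2De^{-\lambda}$ when $|g_l-t|>\lambda$. By (6),
$$\gamma_jX_j\le CE_j+4\gamma_j\,\mathbb E_tH_l+\frac4\nu\sum_l\omega_l\gamma_lH_l.$$
Dividing by $\gamma_j$ and using (6) and (7), we obtain
$$X_j\le C\big(E_j/\gamma_j+E/F\big).\tag{10}$$

Next we show $\beta_j\le7h\gamma_j$. If $b=1$, this follows from $\beta_j\le\Phi\le6F\le6m\gamma_j$. If $b\ge2$, average the inequality $\beta_j\le m\rho_{jl}+\beta_l$ over tags $l$ below $t$, with weights $\omega_l/\nu^-$. This gives
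$$\beta_j\le\frac{m\gamma_j+\Phi}{\nu^-}\le\frac{7m\gamma_j}{b}.$$
Multiplying (10) by $\beta_j$ and summing now proves (9).

*3) Step 3: Levels with few tags nearby.* We have $F\le\nu^-\nu$. By (5), the thin levels carry a total $\Phi$ of at most $24bm$, and there are none when $b=1$. Hence
$$\sum_{t\text{ thin}}\Phi(t)\le Ch\zeta.\tag{11}$$

Call a level *bare* if $b\ge2$ and $\nu\le6b$. If $t,t+1,\dots,t+\lambda$ are all thin, then $t$ is bare. Indeed, each unit interval between these levels contains at most $eb$ tags, so
$$\nu(t)\le b+\frac{eb}{1-e^{-1}}+me^{-\lambda}\le6b.$$

Bare levels satisfy the stronger bound
$$\sum_{t\text{ bare}}\Phi(t)\le C\zeta.\tag{12}$$
To prove it, fix $y$ and define
$$p_t=\sum_{j\in y,\ g_j>t}\omega_j,\qquad q_t=\sum_{k\notin y,\ g_k<t}\omega_k,$$
$$P_t=|\{j\in y:g_j<t\}|,\qquad Q_t=|\{k\notin y:g_k>t\}|.$$
Then $F=\mathbb E[p_tq_t]$ and $\Phi=\mathbb E[P_tQ_t]$.

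In the sum $\sum_{t'\le t}p_{t'}$, an assigned tag below $t$ contributes at most $2$, and one above $t$ contributes at most $2\omega_j(t)$. The same reasoning applies to $q$. So Lemma 1 applies to the bare levels with $B=6b$ and $K=4$. Taking expectations and using balance gives
$$\sum_{t\text{ bare}}\Phi(t)\le\frac6{16}\sum_{t\text{ bare}}\Phi(t)+Cb^2.$$
This proves (12), since bare levels exist only when $b\ge2$.

*4) Step 4: Summing over pairs.* Fix a pair with $\Delta=\Delta_{jk}>0$. Since $\ell$ is decreasing and $1$-Lipschitz, $\delta_{jk}\ge\Delta$.

If $g_{jk}\ge-2$, then
$$\Delta\le\min\{\ell(g_{jk}),\,\sigma(-g_{jk})\delta_{jk}\}\le Ce^{-|g_{jk}|}\min\{1,\delta_{jk}\}.$$
By (4), $\Delta^2\le CJ_{jk}$. These pairs contribute at most $CJ$.

For the remaining pairs, $g_k-g_j>2$ and $\Delta\le2(g_k-g_j)\le2D$. Let $T_{jk}$ be the set of levels in $(g_j,g_k)$. Let $M$ be the sum of $|\mu(t+1)-\mu(t)|$ over consecutive levels in $T_{jk}$.

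Suppose first that $\Delta\le4M$. Split the increments of $\mu$ into those of size at most $1$ and the others. One of the two parts has total size at least $\Delta/8$. Apply Cauchy–Schwarz if it is the first part, and use $\Delta\le2D$ if it is the second. In either case,
$$\Delta^2\le CD\sum_{t:\ t,t+1\in T_{jk}}H\big(\mu(t+1)-\mu(t)\big).$$
The pairs with $t\in T_{jk}$ have total weight at most $\Phi(t)$. By (8) and (5), the pairs in this case contribute $\lesssim h(J+\zeta)$.

Now suppose that $\Delta>4M$. Since $\delta_j-\delta_k\ge\Delta$ and $\mu$ varies by at most $M$ on $T_{jk}$, one of the following holds:

- $\delta_j-\mu(t)\ge\Delta/4$ for all $t\in T_{jk}$;
- $\mu(t)-\delta_k\ge\Delta/4$ for all $t\in T_{jk}$.

Reflecting all scores and levels by $z\mapsto D-z$, and complementing $y$, exchanges these alternatives. It preserves balance and $J$. It is therefore enough to treat the first alternative.

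Let $U$ be the set of levels with $0<t-g_j\le1+\Delta/8$. Then $U\subseteq T_{jk}$ and $|U|\ge\max\{1,\Delta/8\}$. Every $t\in U$ satisfies $X_j(t)\ge H(\Delta)/16$.

If $|U|\le\lambda$, then $\Delta\le8\lambda$. Thus $\Delta^2\lesssim1$, and also $\Delta^2\lesssim X_j(t)$ for each $t\in U$.

If $|U|>\lambda$, then $U$ contains at least $|U|/(2\lambda+2)$ disjoint runs of $\lambda+1$ consecutive levels. Hence $\Delta^2\lesssim H(\Delta)$ times the number of runs. By Step 3, each run contains a level that is not thin, where we use $H(\Delta)\le16X_j(t)$, or a bare level, where we use $H(\Delta)\le2D$.

In both cases,
$$\Delta^2\lesssim\sum_{t\in T_{jk}}\Big(X_j(t)\mathbf 1[t\text{ not thin}]+\mathbf 1[t\text{ thin}]+D\,\mathbf 1[t\text{ bare}]\Big).$$
Multiply by $a_{jk}$ and sum. The three terms are bounded by (9), (11) and (12), respectively. By (5), their total is $\lesssim h(J+\zeta)$. ∎

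### D. Upper Bound

We prove the upper bound in the online setting. In round $i$, the learner sees $x_i$, outputs scores $g^i$, and then sees $y_i$.

**Theorem 2:** Let $n\ge d$ and $s\ge1$. There is an online learner such that, on every sequence of $n$ examples,
$$\sum_{i=1}^nL(g^i,y_i)-\min_{W\in\mathcal B(s)}\sum_{i=1}^nL(W^\top x_i,y_i)\le C\,dh_*\ln^C(5smn).$$
Consequently,
$$\mathcal E_n(\mathcal B(s))\le C\,\frac{dh_*}{n}\ln^C(5smn).$$

*Proof:* We first prove an exponential inequality for bounded score vectors, then extend it to all score vectors, and finally construct the learner.

Lemma 3 provides a number $K_0\lesssim h$, independent of the distribution of $y$, such that any two balanced vectors in $[0,D]^m$ satisfy
$$V:=\sum_{j,k}a_{jk}\Delta_{jk}^2\le K_0(J+\zeta).\tag{13}$$
To see this, apply the lemma once in each direction. Put $\kappa=\max\{6K_0,3(D+1)\}$, so that $\kappa\lesssim h$.

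Let $g$ minimize $\sum a_{jk}\ell(g_{jk})$ over $[0,D]^m$. For $f\in\mathbb R^m$, define
$$\Psi(f)=\kappa\sum_{j,k}a_{jk}\big(e^{\Delta_{jk}/\kappa}-1\big),\qquad \Delta_{jk}=\ell(g_{jk})-\ell(f_{jk}).$$

*1) Step 1: Bounded scores.* Let $f$ maximize $\Psi$ over $[0,D]^m$, and fix the weights $a'_{jk}=a_{jk}e^{\Delta_{jk}/\kappa}$. Since $|\Delta_{jk}|\le D+1\le\kappa/3$, these weights lie between $a_{jk}/2$ and $3a_{jk}/2$.

At $f$, the gradient of $\Psi$ is minus the gradient of the convex function $u\mapsto\sum a'_{jk}\ell(u_{jk})$. By the first-order conditions, $f$ minimizes that function over the box. Lemma 2 now shows that both $f$ and $g$ are balanced.

Let $B_\ell(u,v)=\ell(u)-\ell(v)-\ell'(v)(u-v)\ge0$. The first-order conditions at $g$ and at $f$ give
$$-\sum a_{jk}\Delta_{jk}\ge\sum a_{jk}B_\ell(f_{jk},g_{jk}),\qquad \sum a'_{jk}\Delta_{jk}\ge\sum a'_{jk}B_\ell(g_{jk},f_{jk}).$$
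For each pair, the two values of $B_\ell$ add up to $J_{jk}$. Adding the inequalities yields
$$\frac J2\le\sum a_{jk}\big(e^{\Delta_{jk}/\kappa}-1\big)\Delta_{jk}\le\frac{3V}{2\kappa}.$$
Together with (13), this gives $V\le2K_0\zeta$. Finally, $\sum a_{jk}\Delta_{jk}\le0$ and $e^u-1\le u+u^2$ for $|u|\le1$. Therefore
$$\max_{[0,D]^m}\Psi\le V/\kappa\le\zeta.\tag{14}$$

*2) Step 2: Arbitrary scores.* We show that
$$\Psi(f)\le33\zeta\qquad\text{for every }f\in\mathbb R^m.\tag{15}$$
Sort the tags by increasing $f$. Call those in positions $1,b+1,2b+1,\dots$ and $m$ *anchors*. There are at most $2h$ gaps between consecutive anchors, and each contains at most $b-1$ other tags.

Call a gap *long* if its anchor scores $u<u'$ differ by at least $2\lambda+1$. For each long gap, collapse the interval $[u+\lambda,u'-\lambda]$ to a point, keeping all other lengths unchanged. After a translation, this turns $f$ into a vector $\tilde f\in[0,D]^m$.

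Number the long gaps from low to high, and fix $y$. Let $p_i$ and $q_i$ count the assigned and unassigned non-anchor tags in long gap $i$. Put $P_i=\sum_{i'<i}p_{i'}$ and $Q_i=\sum_{i'>i}q_{i'}$.

Let $\psi_{jk}(z)=\kappa\exp((\ell(g_{jk})-z)/\kappa)$. This function is decreasing. Its slope has absolute value at most $2$ for $z\ge0$, and at least $1/2$ for $z\le2(D+1)$. The difference $\Psi(f)-\Psi(\tilde f)$ is the expectation of
$$\sum_{j\in y,\ k\notin y}\Big[\psi_{jk}(\ell(f_{jk}))-\psi_{jk}(\ell(\tilde f_{jk}))\Big].\tag{16}$$

A term can be positive only if $f_{jk}>\tilde f_{jk}\ge0$. If $j$ and $k$ are non-anchor tags of the same long gap, such a term is at most $2$. Otherwise an uncollapsed interval of length $\lambda$ lies between them, and the term is at most $2e^{-\lambda}$.

Next, suppose that $j\in y$ and $k\notin y$ are non-anchor tags of long gaps $i'<i''$, respectively. Let $N=i''-i'-1\le2h$. This pair is misordered and spans $N$ collapsed intervals of length at least $1$, so $\ell(f_{jk})\ge\ell(\tilde f_{jk})+N/2$. Since $\ell(\tilde f_{jk})+N/2\le2(D+1)$, its term is at most $-N/4$. The values of $N$ over all such pairs sum to $\sum_iP_iQ_i$.

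By Lemma 1 with $B=b-1$ and $K=3$, expression (16) is at most
$$2\sum_ip_iq_i-\frac14\sum_iP_iQ_i+2m^2e^{-\lambda}\le32(b-1)^2+\frac1n.$$
Combining this with (14) proves (15).

*3) Step 3: The learner.* Round each image to a finite $1/(sn)$-net of the unit ball. This changes the total loss of any $W\in\mathcal B(s)$ by at most $1$.

There are now finitely many data sequences. The strategies with outputs in $[0,D]^m$ form a compact convex set, and the regret on each sequence is convex and continuous in the strategy. By the minimax theorem [15], it suffices to bound the expected regret when the data sequence has an arbitrary distribution known to the learner.

In round $i$, let $a^i_{jk}$ be the conditional probability of $\{j\in y_i,\ k\notin y_i\}$, given the past and $x_i$. The learner outputs the corresponding box minimizer $g^i$. Let $\Psi_i$ be the associated function in (15). For $w\in\mathbb R^d$, define
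$$\Delta^i_{jk}(w)=\ell(g^i_{jk})-\ell(w^\top x_i),$$
$$Z_{jk}(w)=\sum_{i=1}^n\Big(\mathbf 1[j\in y_i,k\notin y_i]\,\Delta^i_{jk}(w)-\kappa a^i_{jk}\big(e^{\Delta^i_{jk}(w)/\kappa}-1\big)\Big).$$

An indicator $I$ of mean $a$ satisfies $\mathbb Ee^{uI}\le\exp(a(e^u-1))$. Applying this conditionally in each round gives $\mathbb Ee^{Z_{jk}(w)/\kappa}\le1$.

Since $\Delta^i_{jk}(w)\le\kappa/3$, the function $Z_{jk}$ is $3n$-Lipschitz. The ball of radius $2s$ has a $1/n$-net with at most $(5sn)^d$ points. Jensen's inequality therefore gives
$$\mathbb E\sup_{\|w\|\le2s}Z_{jk}(w)\le\kappa d\ln(5sn)+3.$$

The regret against $W$ equals
$$\frac1{m^2}\sum_{j,k}Z_{jk}(w_j-w_k)+\frac1{m^2}\sum_{i=1}^n\Psi_i(W^\top x_i).$$
By (15), its expected supremum over $\mathcal B(s)$ is at most
$$\kappa d\ln(5sn)+3+\frac{33\,(nb(b-1)+1)}{m^2}.$$

Choose $b=\lceil m/h_*\rceil$, so that $\kappa\lesssim h_*$. If $h_*=m$, then $b(b-1)=0$. Otherwise $nb(b-1)/m^2\le2n/h_*^2=2dh_*$. This proves the regret bound.

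For independent examples, return the average of the $n$ scoring functions used by the online learner. By convexity of $L$, its expected excess risk is at most the regret bound divided by $n$. ∎

Only one $d$-dimensional ball is covered for each pair, and the resulting bounds are averaged. This is why neither $r(d+m)$ nor $dm$ appears as a parameter count.

## IV. Consequences

### A. The Effect of the Regularizer

**Corollary 1:** Let $n\ge d$ and $s\ge Ch_*\sqrt{dm}\,\ln^2(en)$. Every class with $\Omega(1,s)\subseteq\mathcal W\subseteq\mathcal B(sm)$ satisfies
$$c\,\frac{dh_*}{n}\le\mathcal E_n(\mathcal W)\le C\,\frac{dh_*}{n}\ln^C(5smn).$$

*Proof:* Apply Theorem 1 with $h=\max\{2,\lceil h_*\rceil\}$, and Theorem 2 with norm bound $sm$. ∎

The corollary covers $\Omega(r,s)$ for every $r$. It also covers the trace norm ball of radius $sr$ used in [1], for $r\le m$, and the Frobenius ball of radius $s$.

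In particular, when $n\ge dm^3$, competing with rank-one matrices already costs order $dm/n$, although they have only $d+m$ parameters. This does not contradict the theorem of [1], which contains the factor $R$. It shows that the parameter count $r(d+m)$ does not govern the worst-case sample complexity.

### B. Scores Versus Pairwise Predictions

Foster et al. [3, Theorem 1] give an online learner for the binary logistic loss with regret $O(d\ln(e+Bn))$ against vectors of norm at most $B$, for features in the unit ball. Run one copy for each unordered pair of tags, updating it whenever exactly one of the two is assigned.

This produces an antisymmetric array of predictions $z_{jk}$. If such an array may replace the score differences in (1), the excess risk against $\mathcal B(s)$ is $O(d\ln(5sn)/n)$. Under the assumptions of Corollary 1, requiring the predictions to be differences of scores therefore costs a factor $h_*$, up to logarithms.

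### C. Mixability

A $(1/\kappa)$-mixable loss admits regret at most $\kappa\ln2$ against two experts [11]. With $d=1$, $h=m$ and $n=m^3$, the proof of Theorem 1 uses only two comparison matrices. Online-to-batch conversion then shows that the loss (1) can be $(1/\kappa)$-mixable only if $\kappa\ge cm$. The softmax loss, by contrast, is $1$-mixable for any number of classes [3].

## V. Conclusion

For $n\ge d$ and sufficiently large norm bounds, the minimax excess risk of pairwise logistic tag ranking is $\min\{(d/n)^{2/3},dm/n\}$, up to logarithmic factors, at every rank.

The result has three limits. It concerns the logistic objective, and not the number of misordered pairs or the precision of the top tags. The hard distributions assign many tags to an image, so low rank may still help when annotations are sparse. Finally, the learner in Theorem 2 comes from a minimax argument, and we do not know whether its rate can be attained in polynomial time.
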